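# Repairing Faulty Supports in the Theme Aspect Argumentation Model: Topology and Undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

In the theme aspect argumentation model, a claimed support is fallacious when neither of the statements it links entails the other. We ask when such fallacies can be removed by supplying missing steps. A missing step is a statement inserted into a support. It inherits the supports that the two ends share, and the sound supports of the original argumentation must be kept. For the core constraints, ordinary statements and a finite algebra of aspects, we prove that a repair exists exactly when a certain continuous map can be extended.

For a fixed family of logically independent themes, we deduce that repairability is decidable if and only if every theme has either two or an odd number of atomic aspects. It is thus undecidable for one theme with two propositional letters. Two themes with three atomic aspects each give a polynomial-time problem when they are independent. We exhibit a dependent pair for which the problem is undecidable, even if no four statements are pairwise linked. With a third theme, undecidability persists when steps may be inserted only into faulty supports. In contrast, a repair always exists if the inserted statements may use one fresh letter in every theme.

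## 1. Introduction

A speaker who is accused of a *non sequitur* has a familiar defence: the reasoning is fine, and some steps were merely left out. Everyday argumentation omits steps all the time, so the defence is often honest. A method of fallacy identification should therefore say when it can succeed.

### 1.1. The big picture

Arisaka et al. (2022) identify fallacies with violations of formal constraints. Their theme aspect argumentation model records the claimed attacks and supports in a graph, and interprets the statements in a Boolean algebra of aspects. Under their **Core** constraints, no statement is trivial or inconsistent, and a support must affirm, weaken or strengthen its target. We call a support that does none of these a *leap*.

Their verdict concerns the argumentation as it stands. In their closing Q & A (Q6), they grant that clarification might correct a fallacy, and they warn that it invites prevarication. They do not ask *which* fallacious argumentations can be corrected. That is our question.

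### 1.2. The high-level research problem: what is a missing step?

It is too generous just to replace a leap with a chain of supports. From $x$ we may weaken to $x\vee y$, strengthen to $\neg x\wedge y$, and weaken to $\neg x$. An isolated chain can thus take a claim to its own negation.

A step that was implicit between two statements is, however, not isolated from the rest of the discussion. We require it to keep the company that both of them keep: a statement linked by supports to both ends is also linked to the new step. We further require that no sound support of the original argumentation be withdrawn. A *repair* is a sequence of such insertions after which no leap remains.

### 1.3. The low-level research problem: does the insertion ever end?

The inherited supports may themselves be leaps, and these call for further steps. Whether the process can be finished turns out to be a topological question. The non-trivial, consistent aspects of a Boolean algebra with $m$ atoms, joined whenever they are comparable, triangulate a sphere of dimension $m-2$. The sound part of an argumentation is mapped into this sphere, and an insertion subdivides an edge. A repair must extend the map over the unsound part.

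### 1.4. Contributions and the structure of the paper

All results concern **Core**, ordinary (non-pointer) statements and finite algebras. An *answer* of a theme is an atom of its algebra of aspects. A *coalition* is a set of statements pairwise linked by supports with a common theme.

- We review related work (Section 2) and define repairs (Section 3).
- We characterise repairability for arbitrarily many, arbitrarily related themes. We also show that one fresh propositional letter always makes a repair possible. (Section 4, Theorems 1 and 2)
- For fixed independent themes, we prove that repairability is decidable exactly when each theme has two or an odd number of answers. For one theme with an even number $m\ge4$ of answers, coalitions of size at most $2m-4$ allow a polynomial-time algorithm, while size $2m-3$ gives undecidability. (Section 5, Theorems 3 and 4)
- We show that dependence between two tractable themes can cause undecidability with coalitions of size three. With a third theme, this remains true when only leaps may be elaborated. (Section 5, Theorems 5 and 6)

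## 2. Related Work

### 2.1. Fallacies, enthymemes and repair

Arisaka et al. (2022) study whether a given graph has a normal interpretation, and whether a given interpretation is normal. Their complexity results lie within the polynomial hierarchy. Hunter (2007, 2023) studies enthymemes and the instantiation of bipolar graphs with deductive arguments, where the missing material goes inside a node. Baumann and Brewka (2010) add arguments to enforce acceptance, and Kim et al. (2014) repair sets of accepted arguments. To our knowledge, repair of the semantics of supports by insertion has not been studied. We borrow the word "coalition" from Cayrol and Lagasquie-Schiex (2010), whose coalitions need only be connected by supports.

### 2.2. Topological methods

Topology has been used in argumentation to model evidence (Shi et al., 2017) and to analyse embedded texts (Tymochko et al., 2020). Our use is closer to that in distributed computing, where unbounded subdivision makes the solvability of tasks undecidable (Herlihy and Rajsbaum, 1997; Gafni and Koutsoupias, 1999). Without subdivision, the extension of monotone maps into a fixed finite poset is in NP and can be NP-complete (Pratt and Tiuryn, 1996; Larose and Zádori, 2003).

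With one theme, our insertion is the edge subdivision of flag complexes studied by Lutz and Nevo (2016). Theorem 1 is a counterpart of relative simplicial approximation (Zeeman, 1964) that uses only edge subdivisions and respects all combinations of themes. Its proof uses longest-edge bisection (Kearfott, 1978) and an uncrossing argument of the usual kind.

### 2.3. Sources of undecidability

The algorithmic results on maps into spheres that we use are due to Čadek et al. (2014a,b) and Vokřínek (2017). The distinction between even and odd dimensions is theirs. Franek and Krčál (2015) made an analogous transfer of the extension problem to robust satisfiability of equations. Our contribution is the equivalence with repair, including a reduction in the converse direction in which every statement is already interpreted.

Theorems 5 and 6 do not use these results on spheres. They use an encoding of multiplication due to Büchi and Senger (1988), adapted to free groups by Ciobanu and Garreta (2022).

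## 3. Repairs in the Theme Aspect Argumentation Model

### 3.1. Technical preliminaries

All simplicial complexes are finite. We write $|Y|$ for a Euclidean realisation of $Y$. A subcomplex is *full* if it contains every simplex whose vertices it contains. In a barycentric subdivision, every subdivided subcomplex is full, and pairwise adjacent vertices always span a simplex. We refer to Hatcher (2002) for basic topology.

**Fact 1 (Extension into spheres).** *Fix $k\ge2$. Given complexes $Z\subseteq Y$ and a simplicial map from $Z$ to the sphere $S^k$, consider whether the map extends continuously to $|Y|$.*

1. *For $\dim Y\le 2k-1$, this is decidable in polynomial time (Čadek et al., 2014b).*
2. *For odd $k$, it is decidable with no bound on $\dim Y$ (Vokřínek, 2017, Theorem 1).*
3. *For even $k$, it is undecidable with $\dim Y=2k$ (Čadek et al., 2014a, Theorem 1.1(a)).*

We may take $S^k$ to be the boundary of a simplex. To change the triangulation, subdivide the instance and compose with a fixed simplicial approximation of a homeomorphism.

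### 3.2. Ontologies and debates

We identify a finite Boolean algebra with the power set of its set $W$ of atoms, which we call *worlds*.

**Definition 1 (Ontology).** An *ontology* consists of finite non-empty sets $W$ of worlds and $\Theta$ of themes, and a subalgebra $B_T$ of the power set of $W$ for each non-empty $T\subseteq\Theta$. Such a $T$ is a *context*. We require $B_T\subseteq B_{T'}$ whenever $T\subseteq T'$.

We write $t$ for the context $\{t\}$. The atoms of $B_t$ are the *answers* of $t$. Their number is $m_t$, and we assume $m_t\ge2$. The themes are *independent* if every choice of one answer per theme has a non-empty intersection. ♠

In the notation of Arisaka et al. (2022), $B_T=\mathcal I(T,\omega)$, and this definition secures their constraints **bat** and **mat**. A model also has a finite graph of statements. Each statement $s$ has a non-empty set $\Pi(s)$ of themes and, for every $T\subseteq\Theta$, a set $\mathcal I(T,s)$ of aspects. The intersection of $\mathcal I(T,s)$ is the *effective aspect* of $s$ at $T$. For ordinary statements, the rest of **Core** is as follows.

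- **i** and **vi**: $\mathcal I(T,s)\subseteq B_T$ for each context $T$, and $\mathcal I(\emptyset,s)=\emptyset$.
- **pr**: $\mathcal I(T,s)\subseteq\mathcal I(T\cap\Pi(s),s)$.
- **manss**: $\mathcal I(T,s)\subseteq\mathcal I(T',s)$ whenever $T\subseteq T'$.
- **ss**: if $T\subseteq\Pi(s)$ and $\mathcal I(T,s)\ne\emptyset$, the effective aspect is neither $\emptyset$ nor $W$.
- **aass**: at every context contained in the theme set of an edge, both ends have aspects. Their effective aspects differ if the edge is an attack, and are comparable under inclusion if it is a support.

**Definition 2 (Debates and leaps).** A *debate* is a model over an ontology with the following properties.

- All statements are ordinary, and $\mathcal I(t,s)\neq\emptyset$ for all $t\in\Pi(s)$.
- There are no loops, and at most one edge joins two statements $s,s'$. It is either an attack or a support, and has a non-empty theme set $L(ss')\subseteq\Pi(s)\cap\Pi(s')$.
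- **Core** holds, except possibly for the comparability required of supports.

A support is *sound* if it meets that requirement at all its contexts, and is a *leap* otherwise. ♠

Thus a debate satisfies **Core** exactly when it has no leap. As **Core** ignores the direction of an edge, we simply say that a support *links* its ends.

A *meaning* is a function $\nu$ on contexts such that $\emptyset\ne\nu(T)\in B_T$, and $\nu(T')\subseteq\nu(T)$ whenever $T\subseteq T'$. It is *substantial for $t$* if $\nu(t)\ne W$. The pointwise union of two meanings is a meaning. Every non-empty $U\subseteq W$ gives a meaning $[U]$, where $[U](T)$ is the least member of $B_T$ containing $U$.

**Lemma 1 (Meanings of statements).** *Each statement $s$ of a debate has a meaning $\mu_s$ that is substantial for all $t\in\Pi(s)$ and gives its effective aspect at every context $T\subseteq\Pi(s)$. Conversely, any meaning $\nu$ that is substantial for all themes of a context $L$ can serve as $\mu_v$ for a fresh statement $v$ with $\Pi(v)=L$.*

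**Proof.** Put $\mu_s(T)=\bigcap\mathcal I(T,s)$, where the empty intersection is $W$. This lies in $B_T$ by **i**, decreases with $T$ by **manss**, and is non-empty by **pr**, **vi** and **ss**. It is substantial on $\Pi(s)$ by **ss**. Conversely, put $\mathcal I(T,v)=\{\nu(T'):\emptyset\ne T'\subseteq T\cap L\}$. Then **i**, **vi**, **pr** and **manss** hold. At a context $T\subseteq L$ the effective aspect is $\nu(T)$, so **ss** holds too. □

From now on we specify statements by their meanings.

### 3.3. Insertions and repairs

**Definition 3 (Insertion).** An *insertion* into a support $ss'$ with theme set $L$ does the following.

1. It adds a fresh statement $v$ with $\Pi(v)=L$ and any meaning that is substantial for all themes of $L$.
2. It replaces $ss'$ with supports $sv$ and $vs'$, both with theme set $L$.
3. For each $r$ linked to both $s$ and $s'$, it links $r$ to $v$ with theme set $L\cap L(rs)\cap L(rs')$, provided this set is non-empty.

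Attacks and the meanings of existing statements are unchanged. ♠

**Definition 4 (Repair).** A *repair* of a debate $G$ is a finite sequence of insertions that removes no sound support of $G$ and ends with a debate satisfying **Core**. It is *strict* if every insertion is made into a support that is a leap at that moment. For a fixed ontology $\mathcal O$, $\mathrm{Repair}(\mathcal O)$ is the problem of deciding whether a given debate over $\mathcal O$ has a repair. ♠

**Remark 1 (The role of inheritance).** Without clause 3, every leap on a single theme with at least three answers could be bridged. Let its ends have effective aspects $x$ and $y$. If $x\cap y\ne\emptyset$ or $x\cup y\ne W$, one intermediate statement suffices. Otherwise they are complementary, and one of them, say $x$, properly contains an answer $b$. The chain $x,\ b,\ b\cup y,\ y$ then consists of sound supports. ♣

## 4. Understanding Repairs

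Short proofs are given in place. The others are in *Appendix: proofs*.

### 4.1. Coalitions

**Definition 5 (Coalition complex).** Let $\sigma$ be a non-empty set of pairwise linked statements. Let $L(\sigma)$ be the intersection of the theme sets of its members and of the supports between them. We call $\sigma$ a *coalition* if $L(\sigma)\ne\emptyset$.

The coalitions form a simplicial complex $X$. Those with $t\in L(\sigma)$ form a subcomplex $X_t$. Those containing no leap form a subcomplex $A$, which contains every vertex. ♠

**Lemma 2 (Insertion is subdivision).** *Place an inserted statement $v$ at the midpoint of $ss'$. The new coalition complex is obtained by halving every simplex that contains $ss'$. Each of its simplices has the same theme set as the smallest old simplex containing it. In particular, the spaces $|X|$ and $|X_t|$ are unchanged.*

**Proof.** The coalitions without $v$ are the old ones that do not contain both $s$ and $s'$. Let $\tau$ be a set of old statements not containing both. By Definition 3, $\tau\cup\{v\}$ is a new coalition exactly when $\tau\cup\{s,s'\}$ is an old one, and their theme sets agree. □

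A coalition $\sigma$ *omits an answer of $t$* if $\bigcup_{s\in\sigma}\mu_s(t)\ne W$. Every $\sigma\in A$ omits an answer of each $t\in L(\sigma)$, because the sets $\mu_s(t)$ form a chain of proper subsets of $W$. If all coalitions have this property, it is enough to answer each challenge with a disjunction.

**Lemma 3 (Repair by disjunctions).** *If every coalition $\sigma$ omits an answer of every $t\in L(\sigma)$, the debate has a strict repair.*

### 4.2. The repair criterion

Let $\Delta$ be the simplex of probability distributions on $W$. Let $K_t\subseteq\Delta$ consist of the distributions that give probability zero to at least one answer of $t$. This is a union of faces of $\Delta$. For a context $L$, put $K_L=\bigcap_{t\in L}K_t$.

**Definition 6 (Selective maps).** Let $Y$ be a complex with subcomplexes $Y_t$ for $t\in\Theta$. A map from a subspace of $|Y|$ to $\Delta$ is *selective* if it is continuous and, for each $t$, sends the points of its domain that lie in $|Y_t|$ into $K_t$. ♠

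For each statement $s$, choose a world $w(s)\in\mu_s(\Pi(s))$. View worlds as vertices of $\Delta$, and extend $w$ affinely over each coalition. We call the result a *witness map*. It is selective on $|A|$, since coalitions in $A$ omit answers.

**Theorem 1 (Repairability, a necessary and sufficient condition).** *Let $G$ be a debate over any ontology, and let $w$ be any witness map. Then $G$ has a repair if and only if the restriction of $w$ to $|A|$ extends to a selective map on $|X|$.*

**Example 1 (An irreparable debate).** The only theme asks which single policy to buy, and its answers are $a$, $b$ and $c$. Three speakers recommend $a$, $b$ and $c$, respectively, and each pair claims to be in agreement. This gives three leaps. Here $X$ is a triangle, $A$ consists of its corners, and $K_t$ is a circle. The witness map extends, so the debate has a repair.

Now add the statements $a\vee b$, $b\vee c$ and $c\vee a$, each linked to the two recommendations that entail it. All six new supports are sound. But $X$ is now a disc with boundary $A$, and $w$ takes this boundary once around the circle. No extension exists, so no number of missing steps repairs the debate. ♣

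### 4.3. Drawing a new distinction

So far, missing steps have had to use the aspects of the given ontology. To *add a fresh letter*, replace $W$ with $W\times\{0,1\}$ and each aspect $x$ with $x\times\{0,1\}$, and adjoin $W\times\{1\}$ to every algebra $B_T$.

**Theorem 2 (One fresh letter suffices).**

1. *Every debate has a repair after a fresh letter is added to its ontology.*
2. *Let a debate have one theme, $n$ statements and $\ell$ leaps. If some answer is not the effective aspect of any statement, there is a repair with at most $\ell(n+1)$ insertions. This applies, in particular, after a fresh letter is added.*

This gives a precise form to the warning about prevarication in Arisaka et al. (2022). A speaker who may introduce one irrelevant distinction can clear every leap.

## 5. Computational Complexity

We prepare three lemmas. Let $\pi_t$ send a distribution on $W$ to its marginal distribution on the answers of $t$. Let $S_t$ be the boundary of the simplex of these marginals. It is a sphere of dimension $m_t-2$, and $K_t=\pi_t^{-1}(S_t)$.

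**Lemma 4 (Homotopy invariance).** *Suppose two maps on a subcomplex of $Y$ are homotopic through selective maps. If one has a selective extension to $|Y|$, so does the other.*

**Proof.** Extend the homotopy over the remaining simplices $\sigma$ in order of dimension. If $\sigma\in Y_t$, the map already defined on $(|\sigma|\times\{0\})\cup(|\partial\sigma|\times[0,1])$ has values in $K_t$. Compose it with a retraction of $|\sigma|\times[0,1]$ onto that set. □

**Lemma 5 (Independent themes separate).** *Suppose the themes are independent. A debate has a repair if and only if, for every $t$, the map $\pi_t\circ w:|A\cap X_t|\to S_t$ extends continuously to $|X_t|$.*

The next lemma turns an extension problem into a debate. Some care is needed, because every statement must receive a meaning and every support that happens to be sound must then be kept.

**Lemma 6 (Realisation).** *Fix an ontology with all $m_t\ge3$, and an integer $d$. Suppose there are meanings $\nu_{i,L}$, for $0\le i\le d$ and contexts $L$, that are substantial for all themes and satisfy:*

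$(\ast)$ *if $i<j$ and $L'\subseteq L$, then $\nu_{i,L}(T)$ and $\nu_{j,L'}(T)$ are incomparable for some context $T\subseteq L'$.*

*Let $Y=\bigcup_tY_t$ have dimension at most $d$, let $Z$ be a subcomplex of every $Y_t$, and let $h:Z\to K_\Theta$ be simplicial. One can compute a debate without attacks such that:*

1. *its coalition complex subdivides $Y$, with $|X_t|=|Y_t|$;*
2. *every non-empty set of pairwise linked statements is a coalition;*
3. *it has a repair if and only if $h$ has a selective extension to $|Y|$.*

### 5.1. Independent themes

**Theorem 3 (Coalition sizes).** *Fix an ontology with one theme and $m\ge3$ answers.*

1. *Every debate whose coalitions have size at most $m-1$ has a repair. Some debate whose coalitions have size at most $m$ has none.*
2. *For $m\ge4$, repairability is in P on debates whose coalitions have size at most $2m-4$.*
3. *For even $m\ge4$, it is undecidable on debates whose coalitions have size at most $2m-3$.*

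**Theorem 4 (Parity).** *Fix an ontology $\mathcal O$.*

1. *If some $m_t$ is even and at least $4$, then $\mathrm{Repair}(\mathcal O)$ is undecidable.*
2. *If the themes are independent and every $m_t$ is $2$ or odd, then $\mathrm{Repair}(\mathcal O)$ is decidable. If moreover all $m_t\le3$, it is in P.*

This settles the ontologies that Arisaka et al. (2022, Section 7) represent by bit patterns.

**Corollary 1 (Propositional ontologies).** *Let the worlds of $\mathcal O$ be all valuations of finitely many letters, and let each $B_t$ be generated by a non-empty set of letters. If every theme has just one letter, $\mathrm{Repair}(\mathcal O)$ is in P. Otherwise it is undecidable.*

**Example 2 (Two kinds of insurance).** Arisaka et al. (2022) explain their semantics with the sixteen-element algebra generated by buying fire insurance and buying homeowners insurance. Here $m=4$. With coalitions of at most three statements, a repair always exists. With at most four, its existence is decidable in polynomial time. With at most five, its existence is undecidable. ♣

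### 5.2. Dependent themes

Independence cannot be dropped from Theorem 4(2). Let $t$ ask for no, basic or full fire cover, and let $u$ ask the same about flood cover. If all nine combinations are possible, repairability is in P. Suppose instead that the budget allows at most one policy.

**Definition 7 (The budget ontology).** The ontology $\mathcal O_5$ has worlds $o,p_1,p_2,q_1,q_2$ and themes $t,u$.

- The answers of $t$ are $\{o,q_1,q_2\}$, $\{p_1\}$ and $\{p_2\}$.
- The answers of $u$ are $\{o,p_1,p_2\}$, $\{q_1\}$ and $\{q_2\}$.
- $B_{\{t,u\}}$ is the whole power set. ♠

**Theorem 5 (Two tractable themes together).** *$\mathrm{Repair}(\mathcal O_5)$ is undecidable, even for debates without attacks in which no four statements are pairwise linked.*

The three algebras of $\mathcal O_5$ have three, three and five atoms, so each alone gives a decidable problem. The difficulty lies in their interaction. Coalitions on both themes express equations in a free group, while coalitions on one theme count the occurrences of a generator.

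### 5.3. Strict repairs and the length of repairs

A repair may elaborate a sound support that it has itself created. Undecidability can also arise without this freedom.

**Theorem 6 (Strict repairs).** *There is a fixed ontology with three themes and $45$ worlds for which the existence of a strict repair is undecidable, even if no four statements are pairwise linked.*

**Corollary 2 (No computable bound).** *If $\mathrm{Repair}(\mathcal O)$ is undecidable, no computable function of the number of statements bounds the length of the shortest repair of a repairable debate over $\mathcal O$.*

**Proof.** There are finitely many meanings, so such a bound would allow exhaustive search. □

## 6. Conclusions

We asked when faulty supports can be excused as omitted reasoning. For our notion of insertion and the **Core** constraints, the answer depends on the vocabulary available to the speaker.

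- With one fresh letter, a repair always exists (Theorem 2).
- With a fixed vocabulary, a repair exists exactly when a witness map extends (Theorem 1). For independent themes, this is decidable exactly when no theme has an even number of answers greater than two (Theorem 4).
- Dependence between themes is a separate source of undecidability (Theorem 5).

### 6.1. Future research directions

We have not classified all dependent ontologies. Nor have we characterised strict repairability: Theorem 1 gives a necessary condition for it and Lemma 3 a sufficient one. It would also be of interest to let missing steps inherit attacks, to admit pointer statements, or to impose the non-redundancy constraints of Arisaka et al. (2022).

## Appendix: proofs

**Proof of Lemma 3.** While there is a leap $ss'$, insert into it a statement $v$ with $\mu_v=\mu_s\cup\mu_{s'}$. This meaning is substantial for the themes of $ss'$, by the hypothesis applied to $\{s,s'\}$. The hypothesis is preserved, since a new coalition $\tau\cup\{v\}$ has the same themes and the same union of meanings as $\tau\cup\{s,s'\}$.

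For termination, give a coalition $\sigma$ the weight
$$\sum_{r\in\sigma}\ \sum_{\emptyset\ne T\subseteq\Theta}\#\mu_r(T),$$
where $\#$ denotes cardinality. Since $\mu_s$ and $\mu_{s'}$ are incomparable at some context, $\mu_v$ has strictly greater weight than either. By Lemma 2, the insertion replaces each maximal coalition containing $ss'$ with two of the same size and greater weight. Other maximal coalitions are unchanged.

Weights of coalitions of a given size are bounded. The descendants of each original maximal coalition therefore form a binary tree of bounded depth, and the process stops. □

**Proof of Theorem 1.**

*Only if.* By Lemma 2, the complex of the repaired debate subdivides $X$. It still contains every simplex of $A$, because no sound support was removed. Choose a witness map for the repaired debate that agrees with $w$ on the original statements. It agrees with $w$ on $|A|$, and it is selective because no leap remains.

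*If.* Let $f$ be a selective extension. Call the statements of $G$ *old* and the inserted ones *new*. We make three rounds of insertions, choose their meanings afterwards, and finish with Lemma 3.

*Round 1.* Insert a statement into every leap of $G$, and call the resulting complex $X^1$. The simplices of $X^1$ with only old vertices are exactly those of $A$.

Let $\lambda:|X|\to[0,1]$ be affine on the simplices of $X^1$, with value $1$ at old vertices and $0$ at new ones. If $0<\lambda(x)<1$, we can write uniquely
$$x=\lambda(x)\,x'+(1-\lambda(x))\,x''.$$
Here $x'$ and $x''$ lie in the faces spanned by the old and by the new vertices, respectively, of the smallest simplex of $X^1$ containing $x$. Define
$$
\varphi(x)=\begin{cases}
x&\text{if }\lambda(x)\in\{0,1\},\\
2\lambda(x)\,x'+(1-2\lambda(x))\,x''&\text{if }0<\lambda(x)\le\frac12,\\
x'&\text{if }\frac12\le\lambda(x)<1.
\end{cases}
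$$
This map is continuous and sends each simplex of $X^1$ into itself. Hence $g=f\circ\varphi$ is selective.

*Round 2.* Insert a statement into every support that links an old statement to a statement of Round 1. No further support of this kind is created. Call the result $X^2$. The statements of Round 2 have $\lambda=\frac12$. Consequently, $\lambda\ge\frac12$ on every simplex of $X^2$ that has an old vertex.

*Round 3.* By uniform continuity, choose $\varepsilon>0$ such that, at points less than $\varepsilon$ apart, the values of $g$ differ by less than $1/\#W$ in each coordinate. Repeatedly insert a statement into a longest support between two new statements, until all such supports are shorter than $\varepsilon$.

To see that this stops, suppose the bisected edge has length $c$. The new edges between new statements are its two halves, and medians of triangles whose other sides have length at most $c$. Such a median has squared length at most $c^2-c^2/4$. So if the greatest length is $\delta$ at some stage, no edge between new statements that is longer than $\sqrt3\,\delta/2$ is created afterwards. After finitely many steps the greatest length is at most $\sqrt3\,\delta/2$, and we can repeat the argument.

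*Meanings.* For each new statement $v$, choose a world $e(v)$ to which $g(v)$ gives probability at least $1/\#W$. Put $\mu_v=[\{e(v)\}]$. Then $\mu_v(t)$ is the answer containing $e(v)$, so this meaning is substantial for every theme.

Let $\sigma$ be a coalition of the resulting debate, and let $t\in L(\sigma)$. We show that $\sigma$ omits an answer of $t$.

Suppose first that all members of $\sigma$ are new, and fix $v\in\sigma$. By the choice of $\varepsilon$, the distribution $g(v)$ gives positive probability to $e(v')$ for every $v'\in\sigma$. Since $v\in|X_t|$, it gives probability zero to some answer of $t$. That answer contains no $e(v')$, so $\sigma$ omits it.

Suppose next that $\sigma$ has an old member. The smallest simplex of $X^2$ containing $|\sigma|$ has that member as a vertex, so $\lambda\ge\frac12$ on $|\sigma|$. Let $\sigma^1$ be the smallest simplex of $X^1$ containing $|\sigma|$, and let $\rho$ be its set of old vertices. Then $\rho\in A$, all old members of $\sigma$ lie in $\rho$, and
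$$t\in L(\sigma)=L(\sigma^1)\subseteq L(\rho).$$
For a new $v\in\sigma$ we have $\varphi(v)\in|\rho|$, and hence $g(v)=w(\varphi(v))$. Thus $e(v)=w(a)$ for some $a\in\rho$, which gives $\mu_v(t)\subseteq\mu_a(t)$. Therefore
$$\bigcup_{s\in\sigma}\mu_s(t)\ \subseteq\ \bigcup_{a\in\rho}\mu_a(t)\ \ne\ W.$$

Lemma 3 now removes all remaining leaps. Neither it nor the three rounds remove a sound support of $G$. □

**Proof of Theorem 2.** For 1, choose every witness in $W\times\{1\}$. The witness map then gives probability zero to every answer $b\times\{0\}$, so it is selective on all of $|X|$. Apply Theorem 1.

For 2, identify a meaning with its value at the only theme. Let $b$ be the given answer and put $z=W\setminus b$. Then $z\cap\mu_a\neq\emptyset$ for every old statement $a$. List the old statements as $a_1,\ldots,a_n$ in non-decreasing order of $\#\mu_{a_i}$.

First insert a statement with meaning $z$ into each leap, and call these $\ell$ statements *hubs*. Then, for $i=1,\ldots,n$ in turn, insert a statement with meaning $z\cap\mu_{a_i}$ into each support linking $a_i$ to a hub. Call it a *child* of $a_i$. There are at most $n\ell$ children. We check the supports that remain.

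- Those between old statements are sound supports of the original debate.
- A hub is linked only to hubs and children, and their meanings are contained in $z$.
- A child of $a_i$ has a meaning contained in $\mu_{a_i}$. Suppose it is also linked to $a_j$ with $j\ne i$. At its insertion, $a_j$ was linked to $a_i$ and to a hub. Hence $a_ia_j$ is sound and $j>i$, so $z\cap\mu_{a_i}\subseteq\mu_{a_i}\subseteq\mu_{a_j}$.
- Suppose two children are linked. When the later one was inserted, its parent was linked to the earlier one. By the previous case, the parents are equal or soundly linked. Intersection with $z$ preserves comparability.

So every support is sound. After a fresh letter is added, any answer $b\times\{0\}$ satisfies the hypothesis. □

**Proof of Lemma 5.** If a repair exists, compose the map from Theorem 1 with $\pi_t$.

Conversely, let $f_t:|X_t|\to S_t$ be the given extensions. Define $f_t=\pi_t\circ w$ on $|A|$ as well. Then extend $f_t$ to all of $|X|$, with values in the whole simplex of marginals. This is possible because that simplex is convex.

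By independence, we can fix a world in $\bigcap_t b_t$ for each tuple $(b_t)_t$ of answers. Let $f(x)$ give this world the probability $\prod_t f_t(x)(b_t)$. Then $\pi_t\circ f=f_t$, so $f$ is selective. On $|A|$, the maps $f$ and $w$ have the same marginals, so the straight-line homotopy between them passes through selective maps. Apply Lemma 4 and Theorem 1. □

**Proof of Lemma 6.** Let $Y'$ and $Z'$ be the barycentric subdivisions of $Y$ and $Z$. For a simplex $\sigma$ of $Y'$, put $L_\sigma=\{t:|\sigma|\subseteq|Y_t|\}$. The debate has two kinds of statements.

- Each vertex $a$ of $Z'$ is a statement with theme set $\Theta$. If $a$ is the barycentre of $\rho\in Z$, its meaning is $[h(\rho)]$, and we choose $w(a)\in h(\rho)$.
- Each simplex $\sigma\in Y'\setminus Z'$, vertices included, gives a statement $v_\sigma$ with theme set $L_\sigma$ and meaning $\nu_{\dim\sigma,L_\sigma}$. Its witness is arbitrary.

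The meanings $[h(\rho)]$ are substantial because $h(\rho)$ spans a face of $K_\Theta$. The supports are:

- the edges of $Z'$, with theme set $\Theta$;
- $v_\sigma v_\tau$ for $\sigma\subsetneq\tau$, with theme set $L_\tau$;
- $av_\sigma$ for each vertex $a$ of $Z'$ in $\sigma$, with theme set $L_\sigma$.

A pairwise linked set is either a simplex of $Z'$ or has the form $\eta\cup\{v_{\sigma_0},\ldots,v_{\sigma_j}\}$. Here $\sigma_0\subsetneq\cdots\subsetneq\sigma_j$, and $\eta\subseteq\sigma_0$ is empty or, by fullness, a simplex of $Z'$. The theme set in the second case is $L_{\sigma_j}\ne\emptyset$. These sets are exactly the simplices of the barycentric subdivision of $Y'$ relative to $Z'$. This proves 1 and 2.

For 3, note that both $h$ and $w$ send each simplex $\rho$ of $Z$ into the face spanned by $h(\rho)$. On $|Z|$ they are therefore homotopic through selective maps. If the debate has a repair, Theorem 1 and Lemma 4 give a selective extension of $h$.

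Conversely, suppose $h$ has a selective extension. By Lemma 4 there is a selective map $f$ on $|X|$ that agrees with $w$ on $|Z|$. We must make it agree on $|A|$.

The edges of $Z'$ are sound, since $[U]$ increases with $U$. By $(\ast)$, every $v_\sigma v_\tau$ is a leap. Hence $A$ is the union of $Z'$ and the simplices $C_\sigma=\{v_\sigma\}\cup\eta_\sigma$, where $\eta_\sigma$ consists of the vertices of $Z'$ soundly linked to $v_\sigma$. The set $\eta_\sigma$ is empty or a simplex of $Z'$. Distinct simplices $C_\sigma$ meet only in $Z'$.

Both $f$ and $w$ send $|C_\sigma|$ into $K_{L_\sigma}$. If $\eta_\sigma\ne\emptyset$, then $|C_\sigma|$ deformation retracts onto $|\eta_\sigma|$, where the two maps agree. They are therefore homotopic in $K_{L_\sigma}$ relative to $|\eta_\sigma|$. If $\eta_\sigma=\emptyset$, they are homotopic because $K_{L_\sigma}$ is path-connected: since all $m_t\ge3$, it contains every edge of $\Delta$.

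These homotopies, together with the constant homotopy on $|Z|$, join $f$ to $w$ on $|A|$ through selective maps. Lemma 4 and Theorem 1 give a repair. □

**Proof of Theorem 3.** Repairs depend only on $B_t$, so we may identify worlds with answers. Then $K_t$ is the sphere $\partial\Delta$, of dimension $k=m-2$. Coalitions of size at most $c$ give $\dim X\le c-1$.

If $\dim X\le k$, the witness map extends simplex by simplex, since $S^k$ is $(k-1)$-connected. This proves the first half of 1. If coalitions have size at most $2m-4$, then $X$ is computable in polynomial time and $\dim X\le2k-1$. Theorem 1 and Fact 1(1) give 2.

The two-element subsets of $W$ are proper and pairwise incomparable, and there are $\binom m2\ge2m-3$ of them. Using a different one for each dimension gives $(\ast)$ with $d=2m-4\ge m-1$. Apply Lemma 6 to the identity of $\partial\Delta$, which does not extend to a map $\Delta\to\partial\Delta$. This gives the second half of 1. Applying Lemma 6 to the instances of Fact 1(3) gives 3. □

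**Proof of Theorem 4 and Corollary 1.** If a debate uses only the theme $t$, so do all its repairs, and they depend only on $B_t$. Thus Theorem 3(3) gives Theorem 4(1).

For Theorem 4(2), Lemma 5 lets us treat the themes separately.

- If $m_t=2$, then $S_t$ consists of two points. As $A$ contains every vertex, the extension exists exactly when $\mu_s(t)=\mu_{s'}(t)$ for every edge $ss'$ of $X_t$.
- If $m_t=3$, then $S_t$ is a circle. Homotopy classes of maps to a circle correspond naturally to classes in $H^1(-;\mathbb Z)$ (Hatcher, 2002, Theorem 4.57). Pull a generating cocycle of $S_t$ back to $A\cap X_t$. Since coboundaries always extend, the map extends exactly when this cocycle extends to an integer cocycle on $X_t$. This is a system of linear equations over $\mathbb Z$, with one unknown per edge outside $A$ and one equation per triangle. Its solvability is decidable in polynomial time (Kannan and Bachem, 1979).
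- If $m_t\ge5$ is odd, use Fact 1(2).

In Corollary 1, a theme with $j$ letters has $2^j$ answers, so Theorem 4(1) applies if some $j\ge2$. If all $m_t=2$, the condition in the first case is necessary for every $t$, whether or not the themes are independent. It is also sufficient, because it makes $w$ selective on all of $|X|$. □

**Proof of Theorem 5.**

*The target spaces.* The maximal faces of $K_{\{t,u\}}$ are the edges $p_1p_2$ and $q_1q_2$, and the four triangles $op_iq_j$. The triangles form a cone with apex $o$. Hence the fundamental group at $o$ is the free group $F$ on the loops
$$\alpha=o\,p_1p_2\,o,\qquad \beta=o\,q_1q_2\,o.$$

The map $\pi_t:K_t\to S_t$ is a homotopy equivalence. Indeed, choosing one world per answer gives a section, and $K_t$ deforms onto this section along straight lines in the fibres. The map sends $\alpha$ once around the circle $S_t$ and sends $\beta$ to a point. So $R\in F$ becomes trivial in $K_t$ exactly when its exponent sum $|R|_\alpha$ is zero. Likewise, it becomes trivial in $K_u$ exactly when $|R|_\beta=0$.

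*An undecidable problem in $F$.* Consider finite systems of conditions of the forms
$$R=1,\qquad |R|_\alpha=0,\qquad |R|_\beta=0,$$
where $R$ is a non-empty word in $\alpha$, $\beta$, unknowns and their inverses. We recall the argument of Büchi and Senger (1988) that solvability is undecidable, in its form for groups (Ciobanu and Garreta, 2022).

It is undecidable whether a system of equations of the forms $a=1$, $a+b=c$ and $ab=c$ has an integer solution (Matiyasevich, 1993). In a free group, the elements commuting with a member of a basis are exactly its powers. Represent integer variables $a,b,c$ by unknowns $x,y,z$ that are required to commute with $\alpha$, so that $x=\alpha^a$, $y=\alpha^b$ and $z=\alpha^c$. The first two forms become $x\alpha^{-1}=1$ and $xyz^{-1}=1$. For $ab=c$, introduce fresh unknowns $y',z'$ and require, with brackets denoting commutators,
$$
[y',\alpha\beta]=1,\quad [z',x\beta]=1,\quad |y'y^{-1}|_\alpha=0,\quad |z'y'^{-1}|_\beta=0,\quad |z'z^{-1}|_\alpha=0.
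$$
Each of $\alpha\beta$ and $\alpha^a\beta$ forms a basis together with $\alpha$. The first two conditions therefore say that $y'=(\alpha\beta)^i$ and $z'=(\alpha^a\beta)^j$ for some integers $i,j$. The others say that $i=b$, $j=i$ and $c=aj$. They can be met exactly when $ab=c$.

*From systems to complexes.* Let $Q$ be a bouquet of $3$-cycles at $o$, with one cycle for each of $\alpha$, $\beta$ and the unknowns. Let $Z$ consist of the cycles $\alpha$ and $\beta$, and let $h$ be its inclusion in $K_{\{t,u\}}$.

For each condition, attach a disc along the closed path spelling its word $R$. To triangulate the disc, add an inner ring of fresh vertices, triangulate the annulus in a zigzag, and cone off the ring. Give the disc the type $\{t,u\}$, $\{t\}$ or $\{u\}$ for the three forms of condition, respectively. Call the complex $Y$. Let $Y_t$ consist of $Q$ and the discs whose type contains $t$, and define $Y_u$ likewise.

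Up to homotopy, a selective extension of $h$ to $Q$ is an arbitrary assignment of elements of $F$ to the unknowns. It extends over a disc of type $L$ exactly when the corresponding word becomes trivial in $K_L$. Thus $h$ has a selective extension to $|Y|$ exactly when the system is solvable.

*From complexes to debates.* We apply Lemma 6 with $d=2$. Put
$$\nu_{0,L}=[\{p_1\}],\qquad \nu_{1,L}=[\{q_1\}],\qquad
\nu_{2,L}=\begin{cases}[\{p_2\}]&\text{if }t\in L,\\ [\{q_2\}]&\text{otherwise.}\end{cases}$$
The worlds $p_1,q_1,p_2$ lie in different answers of $t$. The worlds $p_1,q_1,q_2$ lie in different answers of $u$. So $(\ast)$ holds, with $T=\{t\}$ if $t\in L'$ and $T=\{u\}$ otherwise. Since $\dim Y\le2$, no four statements of the resulting debate are pairwise linked. □

**Proof of Theorem 6.** Take the debate $G$ constructed for Theorem 5, with the associated $Y$, $Q$, $Z'$ and $h$. Call a statement *basic* if it lies on $|Q|$. Three properties hold in $G$ and after any insertions.

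(a) Every pairwise linked set is a coalition. This holds initially by Lemma 6. It is preserved because, if $\tau\cup\{v\}$ is pairwise linked after an insertion into $ss'$, then $\tau\cup\{s,s'\}$ was pairwise linked before.

(b) A simplex with only basic vertices lies in the graph $|Q|$. Indeed, it lies in a simplex of $Y'$, and by fullness that simplex meets $|Q|$ in a single face.

(c) An edge not contained in $|Q|$ lies in exactly two triangles, since $|Y|\setminus|Q|$ is a disjoint union of open discs.

We colour the statements with $0,\ldots,8$ so that every support outside $Z'$ has ends of different colours. Give the vertices of $Z'$ the colour $0$. Give $v_\sigma$ the colour $1+\dim\sigma$ if it is basic, and $4+\dim\sigma$ otherwise.

This colouring can be continued along any sequence of insertions outside $Z'$. By (b), a new basic statement has only two basic neighbours, so a colour in $\{1,2,3\}$ is available. By (c), any other new statement has four neighbours, so a colour in $\{4,\ldots,8\}$ is available.

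Now take the worlds $W\times\{0,\ldots,8\}$, where $W$ is the set of worlds of $\mathcal O_5$. The themes $t$ and $u$ concern the first coordinate as before. A third theme $c$ has the nine values of the second coordinate as its answers. The algebra of a context is generated by those of its themes.

Form $G^+$ by adding $c$ to the theme set of every statement and support of $G$. With the convention $\mu_s(\emptyset)=W$, put
$$
\mu_s^+(T)=\begin{cases}
\mu_s(T\setminus\{c\})\times\{\mathrm{colour}(s)\}&\text{if }c\in T,\\
\mu_s(T)\times\{0,\ldots,8\}&\text{otherwise.}
\end{cases}
$$

Suppose $G$ has a repair. It removes no edge of $Z'$, as these edges are sound. Perform the same insertions in $G^+$, colouring the new statements and extending their meanings as above. By (a), the same pairs become linked, with $c$ added to every theme set. Each insertion is into a support whose ends have different colours, and this is a leap at the context $\{c\}$.

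Afterwards, each coalition omits an answer of each of its themes among $t,u$, because the repaired $G$ has no leaps. It also omits an answer of $c$, because it has at most three members. Lemma 3 completes a strict repair of $G^+$.

Conversely, suppose $G^+$ has a strict repair. Apply Theorem 1 with the witnesses $(w(s),\mathrm{colour}(s))$, and take the marginal on $W$. The result is a selective map for $G$ that agrees with $w$ on $|Z|$. As in the proof of Lemma 6, Lemma 4 shows that $h$ has a selective extension. Hence $G$ has a repair. The claim follows from Theorem 5. □

## Q & A

**Q1.** The algebra and the debate are finite. Where can undecidability come from?

**A:** From the number of missing steps. A proposed repair is easy to check, but a failed search never shows that a longer repair would also fail. See Corollary 2.

**Q2.** What happens under the optional constraint **das** of Arisaka et al. (2022), which requires the ends of a support to have equal effective aspects?

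**A:** Insertions then never remove a violation of that requirement. The ends of a removed support stay joined by a path of supports carrying all its themes, and equality is transitive. Our results depend on supports being allowed both to weaken and to strengthen.
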